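# Multivariate Spatial-temporal Prediction with Unknown Latent Structure: Regression Rates, Testing Radii and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kriging for $p$ variables observed at $n$ sites and $T\ge p$ times, when the signal has an unknown latent structure of fixed rank. The sites are drawn from a known distribution. The nugget effect is sub-Gaussian and independent across sites, and no lower bound is placed on factor strength. The spatial loadings range over any bounded, symmetric, star-shaped class that is preserved by a sieve projection. Up to logarithmic factors and the sieve error, the minimax risk is that of one scalar regression plus a parametric term. A computational constraint brings in a different term. For $p\asymp T$ and fixed $k$, we construct a predictor whose risk, up to the same factors and error, is that of a scalar regression subroutine plus a nonparametric *testing* radius at sample size $n\sqrt{pT}$. It runs in polynomial time, apart from that subroutine and a preprocessing step that does not involve the data. No polynomial predictor of degree below $2k$ avoids the radius. For $\kappa$-smooth loadings in dimension $D$, with $p$ and $T$ any powers of $n$, an explicit polynomial-time predictor attains the minimax rate plus $(n\sqrt{pT})^{-4\kappa/(4\kappa+D)}$, up to logarithms. Under the hypergraphic planted clique conjecture, no polynomial-time predictor improves on this by a power of $n$.

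## 1 Introduction

Monitoring networks record many variables over long periods, and a main use of their records is to predict the variables where there is no station. Low-rank models make this feasible. Classical versions fix the spatial basis in advance (Cressie and Johannesson, 2008), whereas Huang, Yao and Zhang (2016) learn it from the data for a single variable. Chen, Yao and Chen (2017) proposed a multivariate model in which the variable loadings, the spatial loading functions and the temporal factors are all unknown. They remove the nugget effect by correlating two disjoint sets of sites, a device taken further by Chen, Yun, Chen and Yao (2020). The kriging bound in the 2017 paper requires sufficiently strong factors and is never smaller than $1/T$. It leaves open how accurate kriging can be, what it costs not to know the latent structure, and how much prior knowledge about the spatial loadings helps.

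The data form a three-way array, so the answers involve computation. Weak low-rank signals in such arrays can be recoverable in principle and yet appear to be out of reach of efficient algorithms (Richard and Montanari, 2014; Zhang and Xia, 2018). For arrays with a smooth mode, Chen, Xia, Cai and Fan (2024) and Han, Shi and Zhang (2024) give error bounds under signal strength conditions. For general constraint sets in matrix models, Cai, Li and Ma (2021) describe statistical rates through metric entropy, and Wang, Lou and Pananjady (2023) study algorithms and barriers for structured extensions of sparse principal components. Trade-offs between running time and signal strength are known for the unstructured spiked tensor (Wein, El Alaoui and Moore, 2019; Li, 2025). Overlaps between two draws from a prior are the standard source of lower bounds for polynomials (Hopkins and Steurer, 2017; Kunisky, Wein and Bandeira, 2022; Bandeira et al., 2022; Tsirkas, Wang and Zadik, 2026).

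This paper answers the three questions for a general class $\mathcal A$ of spatial loadings. We assume fixed ranks, a known site distribution, and sub-Gaussian nuggets that are independent across sites. The class is bounded, symmetric, star-shaped and preserved by a sieve projection, but it need not be convex. Suppose that $p\asymp T$ and that $\mathcal A$ contains a sieve function of norm bounded away from zero. Up to logarithmic factors, the sieve error and a halving of the number of sites, we obtain

$$
\begin{aligned}
\text{minimax risk}&\approx\text{scalar regression risk on }\mathcal A+\frac1{np},\\
\text{efficiently attained risk}&\approx\text{scalar regression risk on }\mathcal A+\tau_k\!\left(\frac{\sigma^2}{n\sqrt{pT}}\right).
\end{aligned}
$$

The regression has its noise variance $\sigma^2$ divided by $pT$. The quantity $\tau_k(v)$ is, up to a factor depending on $k$, the squared radius at which polynomials of degree $2k$ can detect a member of $\mathcal A$ in white noise of variance $v$. Testing radii of the kind studied by Ingster and Suslina (2003) thus govern a prediction problem. For general $p\le T$, the same radius is the price of not knowing the variable loadings.

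The second line has two qualifications. For a general class, the predictor needs a weighting distribution computed from the class in advance, and the lower bound concerns polynomial predictors. For Hölder loadings the weights are explicit, and the lower bound covers all polynomial-time predictors under the hypergraphic planted clique conjecture.

The predictor extends the two-set device of Chen, Yao and Chen. It multiplies $k$ cross-site covariance matrices and averages over spatial weights drawn from the *least favourable* prior. The first-order condition for that prior makes the average informative for every sufficiently large signal. This step is Frostman's argument from potential theory (Landkof, 1972). Feldman (2017) uses duality in a similar spirit for statistical queries. A determinant argument then removes the need for eigenvalue gaps.

Section 2 sets out the model. Sections 3 and 4 construct the predictors. Section 5 gives the general theory, and Section 6 applies it to smoothness classes. Proofs are collected in the Appendix.

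## 2 The Model

We take the model of Chen, Yao and Chen (2017) without covariates,

$$
y_t(s)=\xi_t(s)+\epsilon_t(s),\qquad \xi_t(s)=BX_t'a(s),\qquad t=1,\dots,T .
$$

Here $B$ is $p\times r$, $X_t$ is $d\times r$, and $a(s)$ holds $d$ loading functions on a probability space $(\mathcal S,\mu)$. We condition on the factors $X_t$, so their dynamics are arbitrary. Put

$$
\Xi(s)=(pT)^{-1/2}\big(\xi_1(s),\dots,\xi_T(s)\big).
$$

With the same scaling, the data at site $s_i$ form a $p\times T$ matrix

$$
Y_i=\Xi(s_i)+E_i,\qquad i=1,\dots,n .
$$

The risk of a predictor $\hat\Xi$ is $\mathrm E\|\hat\Xi-\Xi\|_\mu^2$, where $\|\Xi\|_\mu^2=\int\|\Xi(s)\|_F^2\,d\mu$. This is the mean squared error per variable and time point at a new random location. We write $\|\cdot\|$ for Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the $L_2(\mu)$ inner product, and $\Xi[u]=\int u\,\Xi\,d\mu$.

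Let $\mathcal A$ be a class of real functions on $\mathcal S$. Define $\mathcal F_{p,T}$ as the set of fields $\Xi$ with two properties:

- The columns of all the matrices $\Xi(s)$ lie in one space of dimension at most $q$, and so do their rows.
- $b'\Xi(\cdot)x\in\mathcal A$ whenever $\|b\|\le1$ and $\|x\|\le1$.

The model above has the first property with $q=dr$. It has the second if $\mathcal A$ is a large enough ball in a normed space containing the loading functions, and $p^{-1}\|B\|^2$ and $T^{-1}\sum_t\|X_t\|^2$ are bounded. The factors may be arbitrarily weak and of unequal strengths. Since the definition is symmetric in rows and columns, we assume $p\le T$.

Let $\sigma^2$ bound the nugget variance in the sense of Condition 1 below, and put

$$
N=npT,\qquad\Lambda=\log N,\qquad\varsigma^2=\frac{\sigma^2}{pT},\qquad v=\frac{\sigma^2}{n\sqrt{pT}} .
$$

Let $V$ be the span of orthonormal functions $\phi=(\phi_1,\dots,\phi_m)'$, and let $\Pi$ be the projection onto $V$. Write

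$$
\eta=\sup_{a\in\mathcal A}\|a-\Pi a\|_\infty,\qquad \bar\lambda=\sup_{a\in\Pi\mathcal A}\|a\|_\mu^2,\qquad \mathcal B_\lambda=\{a\in\Pi\mathcal A:\|a\|_\mu^2\ge\lambda\}.
$$

For an integer $k\ge1$ and a distribution $\pi$ on $V$, let

$$
\rho_k(\pi)=\big(\mathrm E\langle u,\tilde u\rangle^{2k}\big)^{1/(2k)},
$$

where $u$ and $\tilde u$ are independent draws from $\pi$. The **testing radius** of the class is

$$
\tau_k(w)=\sup\{\lambda:\ \rho_k(\pi)\le w\text{ for some distribution }\pi\text{ on }\mathcal B_\lambda\}.
$$

Proposition 1 justifies the name.

## 3 Estimation

Let $R=\lceil C_1\Lambda\rceil$ and $n_0=\lfloor n/(4kR^2)\rfloor$. We divide the first half of the sites among $R$ rounds. Each round has $2k$ groups, and each group has $R$ batches of $n_0$ sites.

### 3.1 Estimation for the Sieve Coefficients

Within a group with batches $I_1,\dots,I_R$, start from $Z_0=0$ and set

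$$
Z_h(s)=Z_{h-1}(s)+\frac1{n_0}\sum_{i\in I_h}\phi(s)'\phi(s_i)\{Y_i-Z_{h-1}(s_i)\}.\tag{1}
$$

The output of the group is $Z=Z_R$. This is a multilevel Monte Carlo recursion of the kind used by Krieg (2019). It is unbiased for $\Pi\Xi$, and its variance depends on the sieve error rather than on the size of the signal.

### 3.2 Choice of the Spatial Weights

A finitely supported distribution $\pi$ on $\{u\in V:\|u\|_\mu\le L\}$, with $L$ as in Condition 2, is called a $(w,\lambda)$-*probe* if

$$
\big(\mathrm E_{u\sim\pi}\langle u,a\rangle^{2k}\big)^{1/(2k)}\ge\rho_k(\pi)\ge w\qquad\text{for all }a\in\mathcal B_\lambda .\tag{2}
$$

Lemma 2 shows that for $\lambda>\tau_k(w)$, a minimizer of $\rho_k$ over distributions on $\mathcal B_\lambda$ is a probe, and that $m^{2k}+1$ atoms suffice. We use

$$
w=C_2k^3\Lambda^2(v+\eta^2/n),\qquad \lambda=2\tau_k(w).
$$

If $\mathcal B_\lambda$ is empty or $\lambda=0$, the next step is skipped.

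### 3.3 Estimation for the Variable Loading Space and the Factor Space

Start from $Q_0=I_p$. In round $j$, let $Z^{(1)},\dots,Z^{(2k)}$ be the outputs of its groups, each multiplied on the left by $Q_{j-1}$. Form

$$
\hat M=\mathrm E_{u\sim\pi}\;Z^{(1)}[u]\,Z^{(2)}[u]'\cdots Z^{(2k-1)}[u]\,Z^{(2k)}[u]' .\tag{3}
$$

Let $\hat b_j$ be a leading left singular vector of $\hat M$, and put $Q_j=Q_{j-1}-\hat b_j\hat b_j'$. If $\hat M=0$, nothing is added. The result is a set of at most $R$ orthonormal vectors $\hat b_j$.

The same procedure on the transposed data, with $v$ replaced by $v\sqrt{T/p}$, gives orthonormal vectors $\hat x_l\in\mathbb R^T$.

## 4 Prediction

The remaining $\lfloor n/2\rfloor$ sites are passed to a simpler problem. In both problems below the noise level remains $\varsigma$.

**Reduction to one variable.** Take any procedure for the class $\mathcal F_{1,T}$, and let $\mathcal R_1$ be its maximal risk with $\lfloor n/2\rfloor$ sites. Apply it to the data $\hat b_j'Y_i$ to obtain $\hat g_j$. The predictor is

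$$
\hat\Xi_1(s)=\sum_j\hat b_j\,\hat g_j(s).
$$

**Reduction to scalar regression.** Take any regression estimator for $\mathcal F_{1,1}=\mathcal A$, and let $\mathcal R_0$ be its maximal risk with $\lfloor n/2\rfloor$ sites. Apply it to the data $\hat b_j'Y_i\hat x_l$ to obtain $\hat g_{jl}$. The predictor is

$$
\hat\Xi_0(s)=\sum_{j,l}\hat g_{jl}(s)\,\hat b_j\hat x_l' .
$$

We write $\mathcal R_0^*(n)$ for the minimax risk of this scalar regression with $n$ sites.

## 5 Asymptotic properties

An array $E$ is called $\nu$-sub-Gaussian if $\mathrm E\exp(\operatorname{vec}(W)'\operatorname{vec}(E))\le\exp(\nu\|W\|_F^2/2)$ for all $W$. The numbers $q,L,\zeta,\sigma$ are fixed and known. Constants depend only on them, and $C_0,C_1,C_2$ are sufficiently large. Maximal risks are taken over all fields in the class and all nuggets satisfying Condition 1.

**Condition 1 (Sites and nugget).** The pairs $(s_i,E_i)$ are independent. Each $s_i$ has the known law $\mu$. Given $s_i$, the matrix $E_i$ is $\varsigma^2$-sub-Gaussian.

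For a Gaussian nugget, this requires the covariance matrix of the $pT$ unscaled errors at a site to have eigenvalues at most $\sigma^2$. That matrix is otherwise unknown and may change freely from site to site.

**Condition 2 (Loading class).** Every $a\in\mathcal A$ satisfies $\|a\|_\infty\le L$, and $ca\in\mathcal A$ for $|c|\le1$.

**Condition 3 (Sieve).** $\Pi\mathcal A$ is a closed subset of $\mathcal A$, $\sup_s\|\phi(s)\|^2\le\zeta m$, and $m\le n/(C_0k\Lambda^3)$.

Every closed, bounded, symmetric, star-shaped subset of such a sieve space qualifies, with $\eta=0$.

Theorem 1 bounds the risk of the two predictors.

**Theorem 1.** *Under Conditions 1–3, uniformly over $\mathcal F_{p,T}$,*

$$
\begin{aligned}
\mathrm E\|\hat\Xi_1-\Xi\|_\mu^2&\le Ck^3\Lambda^2\{\mathcal R_1+\tau_k(v)+\eta^2\},\\
\mathrm E\|\hat\Xi_0-\Xi\|_\mu^2&\le Ck^3\Lambda^2\{\mathcal R_0+\sqrt{T/p}\;\tau_k(v)+\eta^2\}.
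\end{aligned}
$$

*Given the probes and the values of $\phi$, each predictor uses $m^{2k}N^{O(1)}$ operations and at most $R^2$ calls of its subroutine.*

Theorem 2 gives the corresponding lower bounds.

**Theorem 2.** *Assume Conditions 1–3.*

*(i) Any predictor for $\mathcal F_{p,T}$ yields procedures for $\mathcal F_{1,T}$ and $\mathcal F_{1,1}$ that use $n$ sites and have no larger maximal risk. Each calls the predictor once.*

*(ii) Suppose that, given the sites, $\hat\Xi$ is a polynomial of degree less than $2k$ in $Y_1,\dots,Y_n$. Then its maximal risk is at least $c\,\tau_k(v)$. This holds already for one factor and independent Gaussian errors.*

Thus the first bound of Theorem 1 is matched term by term for all $p\le T$, and the second for $p\asymp T$. The match is up to $k^3\Lambda^2$, the sieve error, and the halving of the sites. Part (ii) is an unconditional statement about polynomials. For other algorithms, including ours, which takes singular vectors of polynomials, it is evidence rather than proof.

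Theorem 3 shows what happens without a computational constraint.

**Theorem 3.** *Assume Conditions 1–3 with $k=1$, and let $e=\min\{\bar\lambda,\sigma^2/(np)\}$. The minimax risk $\mathcal R^*$ over $\mathcal F_{p,T}$ satisfies*

$$
c\{\mathcal R_0^*(n)+e\}\le\mathcal R^*\le C\Lambda^2\{\mathcal R_0^*(\lfloor n/2\rfloor)+e+\eta^2\}.
$$

Proposition 1 identifies $\tau_k$. Consider testing $a=0$ against $a\in\mathcal B_\lambda$ from one observation $z=a+\sqrt w\,g$, where $g$ is standard Gaussian on $V$.

**Proposition 1.** *Assume Conditions 2 and 3.*

*(i) $\min(w,\bar\lambda)\le\tau_k(w)\le\sqrt m\,w$, and $\tau_k(cw)\le c\,\tau_k(w)$ for $c\ge1$.*

*(ii) If $\lambda<\tau_k(w)$, there is a prior on $\mathcal B_\lambda$ that moves the mean of every polynomial of degree at most $2k$ by at most one null standard deviation.*

*(iii) If $\lambda>Ck^2\tau_k(w)$, thresholding a polynomial of degree $2k$ gives a test with both errors below $0.1$.*

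By (iii), any lower bound on the classical squared minimax separation radius for $\Pi\mathcal A$ is also a lower bound on $Ck^2\tau_k$. It therefore transfers to polynomial kriging through Theorem 2.

## 6 Application to Smooth Loading Functions

Let $\mu$ be uniform on $[0,1]^D$. Let $\phi_1,\phi_2,\dots$ be a sufficiently regular, compactly supported orthonormal wavelet basis, ordered by level (Cohen, Daubechies and Vial, 1993). Sieve dimensions are taken at the ends of levels.

For $1\le\alpha\le\infty$ and $\kappa>D/\alpha$, let $\mathcal A^\kappa_\alpha$ be the Besov ball in which the coefficients on a level with $J$ elements have $\ell_\alpha$ norm at most $J^{-\kappa/D-1/2+1/\alpha}$. The class $\mathcal A^\kappa_\infty$ contains a Hölder ball of order $\kappa$. Our lower bounds use only functions from a single level, so Theorem 4 also holds for Hölder balls. Constants may now depend on $\kappa,\alpha,D$ and the basis.

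**Proposition 2.** *Let $\kappa'=\kappa-D\{1/(2\alpha)-1/4\}_+$. If $w\le1$ and $w^{-2D/(4\kappa'+D)}\le cm$, then for $\mathcal A^\kappa_\alpha$,*

$$
c\,k^{-1}w^{4\kappa'/(4\kappa'+D)}\le\tau_k(w)\le C\,m^{1/(2k)}\,w^{4\kappa'/(4\kappa'+D)} .
$$

*The factor $m^{1/(2k)}$ can be omitted when $\alpha\ge2$.*

These are the testing exponents of Ingster (see Ingster and Suslina, 2003) and of Lepski and Spokoiny (1999). Spatially inhomogeneous loadings, with $\alpha<2$, therefore carry a larger computational term.

For Hölder loadings we can treat all polynomial-time predictors. We count real arithmetic operations and Gaussian draws, and we use the following standard conjecture (Zhang and Xia, 2018; Luo and Zhang, 2022).

**Hypergraphic planted clique conjecture.** Fix $h\ge3$ and $0<\epsilon<1/2$. Consider the random $h$-uniform hypergraph on $\nu$ vertices with edge probability $1/2$. No randomized polynomial-time test distinguishes it, with total error tending to zero, from the same hypergraph with a planted clique of size $\lfloor\nu^{1/2-\epsilon}\rfloor$.

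**Theorem 4.** *Assume Condition 1, and let $\mathcal A=\mathcal A^\kappa_\infty$. Let $p=\lceil n^{\beta_1}\rceil$ and $T=\lceil n^{\beta_2}\rceil$ for fixed $0<\beta_1\le\beta_2$. Put*

$$
r_{\rm stat}=\frac1{np}+(npT)^{-\frac{2\kappa}{2\kappa+D}}+n^{-\frac{2\kappa}D},\qquad r_{\rm poly}=r_{\rm stat}+\big(n\sqrt{pT}\big)^{-\frac{4\kappa}{4\kappa+D}} .
$$

*Then the following hold for large $n$.*

*(i) The minimax risk lies between $c\,r_{\rm stat}$ and $\Lambda^Cr_{\rm stat}$.*

*(ii) An explicit polynomial-time predictor has maximal risk at most $\Lambda^Cr_{\rm poly}$.*

*(iii) Under the conjecture, for every $\epsilon>0$, no randomized polynomial-time predictor has maximal risk at most $n^{-\epsilon}r_{\rm poly}$ for all large $n$.*

For example, take $D=2$, $\kappa=2$ and $n=p=T$. The minimax rate is $n^{-2}$, and the polynomial-time rate is $n^{-8/5}$. The kriging bound of Chen, Yao and Chen (2017), which concerns a single location under different noise assumptions, is at best $n^{-1}$. In their notation for weak factors, $\|\Xi\|_\mu^2\asymp n^{-\delta}p^{-\gamma}$. The relative error of our predictor then vanishes when $\delta+\gamma<8/5$, whereas their loading theory assumes $\delta+\gamma<1/2$.

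We do not determine $\mathcal R_1$ for a general class when $T\gg p$, and we do not treat forecasting in time.

## References

Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.

Cai, T. T., Li, H. and Ma, R. (2021). Optimal structured principal subspace estimation: metric entropy and minimax rates. arXiv:2002.07624.

Chen, E. Y., Xia, D., Cai, C. and Fan, J. (2024). Semiparametric tensor factor analysis by iteratively projected SVD. arXiv:2007.02404.

Chen, E. Y., Yun, X., Chen, R. and Yao, Q. (2020). Modeling multivariate spatial-temporal data with latent low-dimensional dynamics. arXiv:2002.01305.

Chen, Y., Yao, Q. and Chen, R. (2017). Multivariate spatial-temporal prediction on latent low-dimensional functional structure with non-stationarity. arXiv:1710.06351.

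Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

Cressie, N. and Johannesson, G. (2008). Fixed rank kriging for very large spatial data sets. *J. R. Stat. Soc. B* 70.

Feldman, V. (2017). A general characterization of the statistical query complexity. *COLT*.

Haagerup, U. and Pisier, G. (1993). Bounded linear operators between C\*-algebras. *Duke Math. J.* 71.

Han, R., Shi, P. and Zhang, A. R. (2024). Guaranteed functional tensor singular value decomposition. arXiv:2108.04201.

Hopkins, S. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

Huang, D., Yao, Q. and Zhang, R. (2016). Krigings over space and time based on latent low-dimensional structures. Preprint.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

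Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49.

Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Springer.

Lepski, O. and Spokoiny, V. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* 5.

Li, Z. (2025). A smooth computational transition in tensor PCA. arXiv:2509.09904.

Luo, Y. and Zhang, A. R. (2022). Tensor clustering with planted structures: statistical optimality and computational limits. *Ann. Statist.* 50.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

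Tsirkas, K., Wang, L. and Zadik, I. (2026). The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, G., Lou, M. and Pananjady, A. (2023). Do algorithms and barriers for sparse principal component analysis extend to other structured settings? arXiv:2307.13535.

Wein, A., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. arXiv:1904.03858.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64.

## Appendix A Proofs

Choosing orthonormal bases of the row and column spaces, we write every $\Xi\in\mathcal F_{p,T}$ as

$$
\Xi=\sum_\iota a_\iota W_\iota,\qquad a_\iota\in\mathcal A,\tag{4}
$$

with at most $q^2$ orthonormal rank-one matrices $W_\iota=bx'$. In particular $\|\Xi-\Pi\Xi\|_\mu^2\le q^2\eta^2$.

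We use three standard facts.

**(F1)** Suppose $G$ is $p_1\times p_2$ and $y'Gz$ is $\nu$-sub-Gaussian for all unit vectors $y,z$. A net argument gives $P\{\|G\|^2>C\nu(p_1+p_2+t)\}\le e^{-t}$ for $t\ge0$.

**(F2)** Call a batch $I$ of sites *good* if $\hat G=|I|^{-1}\sum_{i\in I}\phi(s_i)\phi(s_i)'$ satisfies $\|\hat G-I_m\|\le1/2$. By the matrix Chernoff inequality (Tropp, 2012), this fails with probability at most $2m\exp\{-|I|/(10\zeta m)\}$. Under Condition 3, all batches are good with probability at least $1-1/(2N)$.

**(F3)** Assouad's lemma (Tsybakov, 2009, Section 2.7) concerns signals $\sum_{j\le J}\pm\theta\psi_j$ with $\psi_j$ orthonormal. Suppose one sign change produces bounded Kullback–Leibler divergence, or total variation distance at most $1/2$. Then the minimax risk is at least $cJ\theta^2$.

### A.1 Sieve approximation

Let $\mathcal L$ be the random linear map defined by (1) on noiseless input. By linearity,

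$$
Z=\Pi\Xi+\Delta+\mathcal N,\qquad\Delta=\sum_\iota(\mathcal La_\iota-\Pi a_\iota)W_\iota ,
$$

where $\mathcal N$ is the output of (1) on the nuggets. Put $\nu_1=(2\eta^2+\sigma^2/N)/n_0$ and $\nu_2=2\varsigma^2/n_0$.

**Lemma 1.** *(i) For $a\in\mathcal A$ and $u\in V$, $\mathrm E\langle u,\mathcal La-\Pi a\rangle^2\le\nu_1\|u\|_\mu^2$. Hence $\mathrm E\|\Delta\|_\mu^2\le C(\eta^2+\sigma^2/N)$.*

*(ii) Given sites whose batches are good, the coefficient array $(\mathcal N[\phi_j])_{j\le m}$ is $\nu_2$-sub-Gaussian.*

*Proof.* (i) Let $f_h$ be the iterates for input $a$, and let $e_h=\sup_s\mathrm E\{a(s)-f_h(s)\}^2$. Given earlier batches, $\langle u,f_h\rangle$ has mean $\langle u,a\rangle$ and variance at most $n_0^{-1}\int u^2(a-f_{h-1})^2d\mu$. Therefore

$$
\mathrm E\langle u,f_h-\Pi a\rangle^2\le e_{h-1}\|u\|_\mu^2/n_0 .
$$

Take $u=\phi(s)'\phi(\cdot)$, for which $\|u\|_\mu^2\le\zeta m\le n_0/2$. Since $f_h(s)$ is unbiased for $\Pi a(s)$, we get $e_h\le\eta^2+e_{h-1}/2$. Thus

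$$
e_{R-1}\le2\eta^2+2^{1-R}L^2\le2\eta^2+\sigma^2/N,
$$

which proves the first claim. The second follows by summing over $u=\phi_j$ and using $m\le n_0$.

(ii) The coefficient arrays obey

$$
\mathcal N_h=(I-\hat G_h)\mathcal N_{h-1}+n_0^{-1}\sum_{i\in I_h}\phi(s_i)\otimes E_i ,
$$

and the two terms are conditionally independent. A step multiplies the old sub-Gaussian parameter by at most $1/4$ and adds at most $3\varsigma^2/(2n_0)$. The parameter therefore never exceeds $\nu_2$. ∎

### A.2 Factor loadings

**Lemma 2.** *If $\lambda>\tau_k(w)$ and $\mathcal B_\lambda\ne\emptyset$, there is a $(w,\lambda)$-probe with at most $m^{2k}+1$ atoms.*

*Proof.* We have $\rho_k(\pi)^{2k}=\|\mathrm E_\pi u^{\otimes2k}\|_F^2$. Let $S$ be the point of smallest norm in the compact convex hull of $\{a^{\otimes2k}:a\in\mathcal B_\lambda\}$. By Carathéodory's theorem, $S=\mathrm E_\pi u^{\otimes2k}$ for some $\pi$ with at most $m^{2k}+1$ atoms.

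Minimality implies that the inner product of $S$ with each $a^{\otimes2k}$ is at least $\|S\|_F^2$. This is the first inequality in (2). The second holds because $\lambda>\tau_k(w)$. ∎

The next lemma holds for any $p$ and $T$, and does not require $\pi$ to be a probe. Let $\Omega$ be the event that all batches in the round are good. Put $\rho=\rho_k(\pi)$ and

$$
M=\mathrm E_u(\Xi[u]\Xi[u]')^k,\qquad\chi=\big(\mathrm E_u\|\Xi[u]\|^{2k}\big)^{1/(2k)},\qquad\omega=\nu_1+\nu_2(p+\sqrt{pT}).
$$

**Lemma 3.** *For $\hat M$ in (3), computed with $Q=I$,*

$$
\big(\mathrm E\,1_\Omega\|\hat M-M\|^2\big)^{1/2}\le q^2\big\{(\chi+C\sqrt{\rho\omega})^{2k}-\chi^{2k}\big\}.
$$

*Proof.* **Expansion.** Substitute $Z=\Pi\Xi+\Delta+\mathcal N$ into (3). Consider a term with $j\ge1$ error factors, of which $j_1$ are of type $\Delta$ and $j_2$ are of type $\mathcal N$.

The signal factors form at most $j+1$ runs. The product over a run of length $l$ has its rows and columns in fixed spaces of dimension at most $q$. It is therefore a combination of at most $q^2$ fixed rank-one matrices of norm one, with coefficients bounded by $\|\Xi[u]\|^l$. We also expand each $\Delta$ in the matrices $W_\iota$.

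This gives at most $q^2\binom{2k}j(2q^4)^j$ terms with $j$ errors, each of the form

$$
X=\sum_{i_1,\dots,i_{j_2}}c_{i_1\cdots i_{j_2}}P_{i_1\cdots i_{j_2}},\qquad c=\mathrm E_u\Big[g(u)\prod_{l=1}^{j_1}\langle\delta_l,u\rangle\;u^{\otimes j_2}\Big].
$$

Here $g$ is deterministic, with $|g(u)|\le\|\Xi[u]\|^{2k-j}$. The $\delta_l$ have the form $\mathcal La-\Pi a$ and come from different groups. The matrix $P_{i_1\cdots i_{j_2}}$ is a product of fixed rank-one contractions and of nugget coefficients $\mathcal N[\phi_{i_l}]$, transposed in even positions. The nugget factors also come from different groups.

**The nugget factors.** Condition on sites in $\Omega$. We remove the nugget factors one at a time, as in iterated Khintchine inequalities (Haagerup and Pisier, 1993).

Suppose the array $(G_i)$ is $\nu_2$-sub-Gaussian and each $G_i$ has $p_1$ rows. For fixed matrices $H_i$ with $p$ columns, (F1) gives

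$$
\mathrm E\Big\|\sum_iG_iH_i\Big\|^2\le C\nu_2(p_1+p)\sum_i\|H_i\|^2 .\tag{5}
$$

Apply (5) to the leftmost nugget factor, conditionally on the others, and repeat. There are three cases.

- A factor in an odd position has $p_1=p$.
- A factor preceded by a rank-one contraction may be given $p_1=1$.
- Any other factor has $p_1=T$ and directly follows a nugget factor in an odd position. Such a pair costs at most $C\nu_2^2\,p(p+T)\le C\nu_2^2(p+\sqrt{pT})^2$.

Hence $\mathrm E(\|X\|^2\mid\text{sites})\le(C\omega)^{j_2}\|c\|_F^2$ on $\Omega$.

**The remaining factors.** Lemma 1(i) says that each $\delta_l$ has second moment matrix at most $\nu_1I$. By independence,

$$
\mathrm E\|c\|_F^2\le\nu_1^{j_1}\big\|\mathrm E_u\,g(u)u^{\otimes j}\big\|_F^2=\nu_1^{j_1}\,\mathrm E\big[g(u)g(\tilde u)\langle u,\tilde u\rangle^j\big]\le\nu_1^{j_1}\rho^j\chi^{2(2k-j)} .
$$

The last step is Hölder's inequality with exponents $2k/j$ and $2k/(2k-j)$. Thus

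$$
\mathrm E\,1_\Omega\|X\|^2\le(C\rho\omega)^j\chi^{2(2k-j)} .
$$

Minkowski's inequality and the binomial theorem finish the proof. ∎

The residual $Q_j\Xi$ belongs to $\mathcal F_{p,T}$, and multiplication by $Q_j$ preserves the sub-Gaussian bound. Since rounds are independent, Lemmas 1 and 3 apply to the residual in each round, conditionally on earlier rounds.

Call the residual *large* if $\|\Pi Q_j\Xi\|_\mu^2>q^2\lambda$. By (4), a large residual satisfies $\Pi(b'Q_j\Xi x)\in\mathcal B_\lambda$ for some unit vectors $b,x$. Define

$$
\Gamma_j=\sum_{i\le m}Q_j\Xi[\phi_i]\Xi[\phi_i]'Q_j .
$$

For $u\in V$ and $y\in\mathbb R^p$, the Cauchy–Schwarz inequality gives

$$
\|(Q_j\Xi[u])'y\|\le\|u\|_\mu(y'\Gamma_jy)^{1/2}.\tag{6}
$$

**Lemma 4.** *Let $K=C'N$, where $C'$ depends only on $q,L,\sigma$. Consider any round $j$ that starts with a large residual. Suppose that, with conditional probability at least $3/4$, either one of its batches is not good or some matrix $M\ne0$ satisfies*

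$$
\|\hat M-M\|\le\tfrac14\|M\|,\qquad\|M'y\|\le K\|M\|(y'\Gamma_{j-1}y)^{1/2}\quad\text{for all }y .\tag{7}
$$

*Then $\mathrm E\|Q_R\Xi\|_\mu^2\le C(\lambda+\eta^2+\bar\lambda/N)$.*

*Proof.* Let $A_j=I+16K^2\Gamma_j$. Since $\Gamma_j$ is the compression of $\Gamma_{j-1}$ to $\hat b_j^\perp$, the cofactor formula gives

$$
\det A_j=\det A_{j-1}\cdot\hat b_j'A_{j-1}^{-1}\hat b_j .
$$

So the determinant never increases.

If (7) holds, then $\|A_{j-1}^{-1/2}M\|\le\|M\|/4$. Since $\hat b_j=\hat Mz/\|\hat M\|$ for a unit vector $z$,

$$
\|A_{j-1}^{-1/2}\hat b_j\|\le\frac{1/4+1/4}{3/4}=\frac23 .
$$

In such a round the determinant is multiplied by at most $4/9$.

The matrix $\Gamma_0$ has rank at most $q$ and trace at most $q^2L^2$. Hence $\log\det A_0\le C\Lambda$, with $C$ independent of $C_1$, while $\det A_R\ge1$. For large $C_1$, (7) can therefore hold in fewer than $R/2$ rounds.

Call a round a *failure* if it starts with a large residual, has good batches, and violates (7). By Azuma's inequality, there are at least $R/2$ failures with probability at most $e^{-R/8}\le1/(2N)$.

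The norm of the residual is nonincreasing. If the final residual is large and all batches are good, every round either fails or satisfies (7), so there are at least $R/2$ failures. With (F2), the final residual is therefore large with probability at most $1/N$. Finally, $\|\Pi\Xi\|_\mu^2\le q^2\bar\lambda$ and $\|\Xi-\Pi\Xi\|_\mu^2\le q^2\eta^2$. ∎

### A.3 The testing radius

**Proof of Proposition 1.** (i) A point mass gives the lower bound. For $S=\mathrm E_\pi uu'$,

$$
\lambda\le\operatorname{tr}S\le\sqrt m\,\|S\|_F\le\sqrt m\,\rho_k(\pi),
$$

which gives the upper bound. Multiplying all atoms by $c^{-1/2}$ proves the last claim.

(ii) Take $\pi$ on $\mathcal B_\lambda$ with $\rho_k(\pi)\le w$, and symmetrize it. Expand in Hermite polynomials under the null. The largest squared standardized change in mean is

$$
\sum_{h=1}^k\frac{\mathrm E\langle u,\tilde u\rangle^{2h}}{w^{2h}(2h)!}\le\cosh1-1<1 .
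$$

(iii) By (i) and Lemma 2, there is a $(Ck^2w,\lambda)$-probe. Let $f(z)=\mathrm E_uH_u(\langle u,z\rangle)$, where $H_u$ is the monic Hermite polynomial of degree $2k$ for variance $w\|u\|_\mu^2$.

For $a\in\mathcal B_\lambda$, the mean of $f$ is $\chi^{2k}=\mathrm E_u\langle u,a\rangle^{2k}\ge\rho^{2k}$. By Hölder's inequality, its variance is

$$
\sum_{j=1}^{2k}\binom{2k}j^2j!\,w^j\,\mathrm E\big[\langle u,\tilde u\rangle^j\langle u,a\rangle^{2k-j}\langle\tilde u,a\rangle^{2k-j}\big]\le\chi^{4k}\big(e^{4k^2w/\rho}-1\big).
$$

Under the null, the mean is zero and only the term $j=2k$ remains. That term is at most $\rho^{4k}(e^{4k^2w/\rho}-1)$. Threshold at $\rho^{2k}/2$ and apply Chebyshev's inequality. ∎

**Proof of Proposition 2.** Take a sieve dimension $J\asymp w^{-2D/(4\kappa'+D)}$. The claimed rate is then $\sqrt J\,w$.

*Upper bound.* Let $\rho_k(\pi)\le w$, and let $a\sim\pi$ have coefficients $a_j$. As in Proposition 1(i), $\mathrm E\sum_{j\le J}a_j^2\le\sqrt J\,w$.

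If $\alpha\ge2$, the remaining coefficients contribute at most $CJ^{-2\kappa/D}\asymp\sqrt J\,w$.

If $\alpha<2$, note that $\sum_j(\mathrm Ea_j^{2k})^2\le w^{2k}$. This implies $\mathrm E\max_ja_j^2\le m^{1/(2k)}w$. Also

$$
\sum_{j>J}|a_j|^\alpha\le CJ^{1-\alpha/2-\alpha\kappa/D}\asymp\sqrt J\,w^{\alpha/2}.
$$

Since $a_j^2\le|a_j|^\alpha\max_i|a_i|^{2-\alpha}$, Jensen's inequality gives $\mathrm E\sum_{j>J}a_j^2\le Cm^{1/(2k)}\sqrt J\,w$.

*Lower bound.* Use one level with about $J$ elements.

If $\alpha\ge2$, give all its coefficients independent signs and squared size $\theta^2=cw/(k\sqrt J)$. Khintchine's inequality gives $\rho_k\le C\theta^2\sqrt{kJ}\le w$.

If $\alpha<2$, divide the level into about $\sqrt J$ blocks of about $\sqrt J$ elements. In each block choose one coefficient at random, with squared size $\theta^2=cw/k$. The overlap of two draws is $\theta^2$ times a binomial variable of bounded mean, so $\rho_k\le Ck\theta^2\le w$.

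In both cases the functions lie in the class and have squared norm of order $\sqrt J\,w/k$. ∎

### A.4 Spatial prediction

**Proof of Theorem 1.** We verify the hypothesis of Lemma 4. Since $p\le T$, we have $\omega\le Ck\Lambda^2(v+\eta^2/n)$. Thus $k^2\omega/w$ can be made as small as we wish by the choice of $C_2$.

Suppose the residual is large, and define $M$ and $\chi$ from it. By (2), $\chi\ge\rho\ge w$. The matrix $M$ is positive semidefinite, with rank at most $q$ and trace at least $\chi^{2k}$. Hence $\|M\|\ge\chi^{2k}/q$. Lemma 3 gives

$$
\big(\mathrm E\,1_\Omega\|\hat M-M\|^2\big)^{1/2}\le q^2\chi^{2k}\big(e^{2Ck\sqrt{\omega/w}}-1\big)\le\|M\|/8 .
$$

Chebyshev's inequality yields the first part of (7) with the required probability. By (6),

$$
\|M'y\|\le L\chi^{2k-1}(y'\Gamma_{j-1}y)^{1/2}\le\frac{qL}w\|M\|(y'\Gamma_{j-1}y)^{1/2}.
$$

This is the second part, because $w\ge\sigma^2/N$.

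Proposition 1(i) gives

$$
\bar\lambda/N\le C\tau_k(w),\qquad\tau_k(w)\le Ck^3\Lambda^2\{\tau_k(v)+\eta^2\}.
$$

So Lemma 4 yields

$$
\mathrm E\|Q_R\Xi\|_\mu^2\le Ck^3\Lambda^2\{\tau_k(v)+\eta^2\}.\tag{8}
$$

If the estimation step was skipped, no residual is large and (8) is immediate.

By orthogonality,

$$
\|\hat\Xi_1-\Xi\|_\mu^2=\|Q_R\Xi\|_\mu^2+\sum_j\|\hat g_j-\hat b_j'\Xi\|_\mu^2 .
$$

Given the first half of the data, $\hat b_j'\Xi\in\mathcal F_{1,T}$, and the noise $\hat b_j'E_i$ is $\varsigma^2$-sub-Gaussian. The sum therefore has mean at most $R\,\mathcal R_1$. This proves the first bound.

For the transposed data, $\omega=\nu_1+\nu_2(T+\sqrt{pT})$. The same argument gives (8) with $\tau_k(v\sqrt{T/p})\le\sqrt{T/p}\,\tau_k(v)$ in place of $\tau_k(v)$. The squared error from projecting $\Xi$ on both sides is at most the sum of the two one-sided squared errors. The regressions contribute at most $R^2\mathcal R_0$. This proves the second bound.

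The operation count follows from the number of atoms in Lemma 2. ∎

**Proof of Theorem 3.** *Lower bound.* The first term follows from Theorem 2(i). For the second, fix $a\in\Pi\mathcal A$ with $\|a\|_\mu^2=e$ and a unit vector $b$. Let $\Xi=a\,bx'$ with $x\in\{\pm T^{-1/2}\}^T$, and take Gaussian errors. One sign change has divergence $2npe/\sigma^2\le2$, so (F3) applies.

*Upper bound.* If $\bar\lambda\le\sigma^2/(np)$, predict zero. Otherwise put

$$
\lambda_0=9\mathcal R_0^*(\lfloor n/2\rfloor)+\sigma^2/(np).
$$

Let $\mathcal U$ be a maximal $1$-separated subset of $\{a/\|a\|_\mu:a\in\mathcal B_{\lambda_0}\}$. If this set is empty, predict zero again.

The functions $\sqrt{\lambda_0}\,u$, $u\in\mathcal U$, lie in $\mathcal A$ and are $\sqrt{\lambda_0}$-separated. In the scalar Gaussian regression, each has divergence at most $n\lambda_0/(4\varsigma^2)$ from zero. If $\log|\mathcal U|$ exceeded $n\lambda_0/\varsigma^2+2$, Fano's inequality would give $\mathcal R_0^*(\lfloor n/2\rfloor)\ge\lambda_0/8$, a contradiction. Since also $T\le n\lambda_0/\varsigma^2$,

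$$
p+T+\log|\mathcal U|\le Cn\lambda_0/\varsigma^2 .
$$

Now replace (3) by $\hat M=Z[\hat u]$, where $Z=Z^{(1)}$ and $\hat u$ maximizes $\|Z[u]\|$ over $\mathcal U$. Write $\Xi$ for the current residual, and let $\varepsilon=\max_{u\in\mathcal U}\|Z[u]-\Xi[u]\|$. Lemma 1, (F1) and a union bound give

$$
\mathrm E\,1_\Omega\,\varepsilon^2\le C(\Lambda^2\lambda_0+\eta^2).
$$

Take $\lambda$ to be a large multiple of $\Lambda^2\lambda_0+\eta^2$. Then $P(\Omega,\ \varepsilon>\sqrt\lambda/20)\le1/4$.

For a large residual, maximality of $\mathcal U$ gives $\max_u\|\Xi[u]\|\ge\sqrt\lambda/2$. So if $\varepsilon\le\sqrt\lambda/20$, the matrix $M=\Xi[\hat u]$ has norm at least $0.4\sqrt\lambda$. By (6), it satisfies (7).

Apply Lemma 4 to the data and to their transposes. Finish as for $\hat\Xi_0$, with a near-minimax regression estimator. ∎

**Proof of Theorem 4(i) and (ii).** Take $k=1$ and $m\asymp n/\Lambda^3$, so that $\eta\le Cm^{-\kappa/D}$.

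We first give a procedure for $\mathcal F_{1,T}$. Run (1) with a sieve of dimension $J\le m$. If all batches are good, return the best rank-$q$ approximation of the $J\times T$ coefficient matrix. Otherwise return zero.

The squared error of a rank-$q$ truncation is at most $8q$ times the squared spectral norm of the perturbation. Lemma 1 and (F1) therefore give

$$
\mathcal R_1\le C\Lambda^2\{J^{-2\kappa/D}+(J+T)/N\}.
$$

With $J\asymp\min(N^{D/(2\kappa+D)},m)$, this is at most $\Lambda^Cr_{\rm stat}$. The same bound holds for $\mathcal R_0^*(\lfloor n/2\rfloor)$, so Theorem 3 gives the upper bound in (i).

For the lower bound, take $J$ wavelets with disjoint supports from a level of size of order $J$. Give them random signs and $\theta^2=cJ^{-2\kappa/D-1}$. One sign change has divergence at most $2N\theta^2/\sigma^2$. Its total variation distance is at most $n/J$, which bounds the probability that a site falls in the support concerned. Apply (F3) with $J=\lceil\min(N^{D/(2\kappa+D)},2n)\rceil$, and then Theorem 3.

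For (ii), put

$$
J_*=(n\sqrt{pT})^{2D/(4\kappa+D)},\qquad\tau_*=J_*^{-2\kappa/D}=\frac{\sqrt{J_*}}{n\sqrt{pT}},
$$

so that $r_{\rm poly}=r_{\rm stat}+\tau_*$. Let $J\asymp\min(J_*,m)$, and let $\pi$ be uniform on $\theta\phi_1,\dots,\theta\phi_J$ with $\theta^2=\sqrt J\,w$. Then

$$
\rho_1(\pi)=w,\qquad\mathrm E_u\langle u,a\rangle^2=\frac w{\sqrt J}\sum_{j\le J}a_j^2 .
$$

So for large $n$, $\pi$ is a $(w,\lambda)$-probe with $\lambda=\sqrt J\,w+CJ^{-2\kappa/D}\le\Lambda^Cr_{\rm poly}$. The proof of Theorem 1 applies with this probe and the procedure above. ∎

### A.5 Computational lower bounds

**Proof of Theorem 2.** (i) Place the data in the first row, or in the first entry, of a zero matrix. Run the predictor and read off that row or entry.

(ii) Let $0<\lambda<\tau_k(v)$. By shrinking atoms, we obtain a prior on $\Pi\mathcal A$ such that

$$
\|a\|_\mu^2=\lambda'=c_1\lambda,\qquad\rho=\rho_k(\pi)\le\min(c_1v,\lambda'),
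$$

where $c_1$ is a small constant.

Let $b$ be uniform on $\{\pm p^{-1/2}\}^p$. Let $(\sqrt T\,x_t)$ be a stationary symmetric Markov chain on $\{\pm1\}$ with any autocorrelation in $[0,1/2]$. The factor is thus a first-order autoregression. Put $\Xi=a\,bx'$, and take independent $N(0,\varsigma^2)$ errors.

Tildes denote independent copies. The sequence $Tx_t\tilde x_t$ is again such a chain, and its sum is a martingale sum with bounded increments. By Azuma's inequality,

$$
\mathrm E(b'\tilde b)^{2h}\le(Ch/p)^h,\qquad\mathrm E(x'\tilde x)^{2h}\le(Ch/T)^h .
$$

Condition on sites that form a good batch, an event of probability at least $1/2$. Let $r_0$ and $r_1$ be the conditional risks under $\Xi=0$ and under the prior.

Expand $\hat\Xi$ in orthonormal Hermite polynomials $H_\gamma$ of the data divided by $\varsigma$. Under a standardized mean $\theta$, we have $\mathrm EH_\gamma=\theta^\gamma/\sqrt{\gamma!}$. The Cauchy–Schwarz inequality then gives

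$$
\mathrm E\int\operatorname{tr}(\hat\Xi'\Xi)\,d\mu\le\sqrt{r_0S},
$$

where

$$
S=\sum_{j<2k}\frac{\varsigma^{-2j}}{j!}\,\mathrm E\Big[\langle a,\tilde a\rangle\Big\{\sum_ia(s_i)\tilde a(s_i)\Big\}^j\Big]\,\mathrm E(b'\tilde b)^{j+1}\,\mathrm E(x'\tilde x)^{j+1}.
$$

Only odd $j=2h-1$ contribute. Let $\Phi$ be the evaluation map from $V$ to $\mathbb R^n$, so that $\|\Phi\|^2\le2n$. The first expectation equals

$$
\big\|(I\otimes\Phi^{\otimes j})\,\mathrm Ea^{\otimes2h}\big\|_F^2\le(2n)^j\rho^{2h}.
$$

Since $n/(\varsigma^2\sqrt{pT})=1/v$, for small $c_1$ we obtain

$$
S\le\frac\rho{\sqrt{pT}}\sum_{h\ge1}C^{2h}(\rho/v)^{2h-1}\le\lambda' .
$$

It follows that $r_1\ge\lambda'-2\sqrt{r_0\lambda'}$, and hence $r_0+r_1\ge\lambda'/4$. Average over the sites and let $\lambda\uparrow\tau_k(v)$. ∎

**Proof of Theorem 4(iii).** If $\tau_*=O(r_{\rm stat})$, the claim follows from (i). Otherwise $r_{\rm poly}\asymp\tau_*$ and $J_*\asymp n^{\beta_0}$ with $0<\beta_0<1$. Suppose that a predictor as in (iii) exists. We turn it into a test for a planted clique. The conversion to Gaussian data follows Ma and Wu (2015) and Brennan and Bresler (2020).

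*Step 1: parameters.* Fix an integer $H>5/\epsilon$ so large that $h_i=\lfloor H\beta_i\rfloor-1\ge1$ for $i=0,1,2$. Let $h=h_0+h_1+h_2$.

Take an $h$-uniform hypergraph on $\nu$ vertices, with possible clique size $\lfloor\nu^{1/2-1/h}\rfloor$. Form $h$ disjoint blocks of $\ell=\lfloor\nu/h\rfloor$ vertices, and put $n=\ell^H$. Keep the edges that have one vertex in each block. If the clique is present, then with probability tending to one it has order $\ell^{1/2-1/h}$ vertices in every block.

*Step 2: a Gaussian array.* Let $\theta=1/\log\ell$, and let $P_1$ be $N(\theta,1)$ conditioned on $(-\infty,1/(2\theta)]$. For large $\ell$, its density relative to $N(0,1)$ is below $2$. So $P_0=2N(0,1)-P_1$ is a probability law, and both laws can be sampled by rejection.

Replace edges by draws from $P_1$ and non-edges by draws from $P_0$. A fair bit becomes exactly $N(0,1)$. A clique edge becomes $N(\theta,1)$, up to total variation distance $e^{-c\log^2\ell}$.

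Group the $h$ indices into three sets of sizes $h_0,h_1,h_2$. Pad the last two modes with Gaussian noise, and apply a uniformly random rotation to the first. Up to total variation distance $o(1)$, we obtain a $J\times p\times T$ array $\Theta+G$, where $J=\ell^{h_0}$ and $G$ is standard Gaussian.

Without a clique, $\Theta=0$. With a clique, $\Theta$ has rank one, its first factor has a uniformly random direction, and

$$
\|\Theta\|_F^2\asymp\ell^{h/2-1}/\log^2\ell .
$$

Adding and subtracting a fresh Gaussian array, and dividing by $\sqrt2$, gives two independent arrays with mean $\Theta/\sqrt2$ and unit variance.

*Step 3: spatial data.* Choose $J$ wavelets from one level of size of order $J$. For each of the two arrays $Z$, draw $n$ new uniform sites, and let $\Phi$ be the $n\times J$ matrix of wavelet values. Since $J\le n^{\beta_0}$, (F2) shows that $\Phi'\Phi/n$ has all eigenvalues in $[1/2,3/2]$ with probability tending to one. On that event, put

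$$
Y=\varsigma\Big\{(2n)^{-1/2}\Phi Z+\big(I-\Phi\Phi'/(2n)\big)^{1/2}G_1\Big\},
$$

where $G_1$ is a fresh Gaussian array and the matrices act on the first mode.

This produces two independent data sets with independent $N(0,\varsigma^2)$ errors. Their common field $\Xi$ has wavelet coefficients $\varsigma\Theta/(2\sqrt n)$.

Suppose the clique is present. We have $\|\Xi\|_\mu^2=\sigma^2\|\Theta\|_F^2/(4N)$ and $\sqrt{J_*pT}/N=\tau_*$. The choice of the $h_i$ then gives, for large $\ell$,

$$
\ell^{-5}\tau_*\le\|\Xi\|_\mu^2\le\ell^{-2}\tau_* .
$$

Write $\Xi=a\,bx'$ with unit vectors $b,x$. Because of the rotation, with probability tending to one every coefficient of $a$ has absolute value at most

$$
C\|\Xi\|_\mu\sqrt{(\log J)/J}=o(J^{-\kappa/D-1/2}).
$$

Hence $\Xi\in\mathcal F_{p,T}$.

*Step 4: the test.* Compute $\hat\Xi$ from the first data set. With $(\tilde s_i,\tilde Y_i)$ denoting the second, report a clique if

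$$
\sum_i\operatorname{tr}\{\hat\Xi(\tilde s_i)'\tilde Y_i\}>\varsigma\log\ell\;\Big\{\sum_i\|\hat\Xi(\tilde s_i)\|_F^2\Big\}^{1/2}.
$$

Without a clique, this has probability at most $P\{N(0,1)>\log\ell\}+o(1)$.

With a clique, the assumed risk is $O(\ell^{-H\epsilon}\tau_*)=o(\|\Xi\|_\mu^2)$. By Markov's inequality and (F2), with probability tending to one,

$$
\sum_i\|\hat\Xi(\tilde s_i)-\Xi(\tilde s_i)\|_F^2=o(n\|\Xi\|_\mu^2),\qquad\sum_i\|\Xi(\tilde s_i)\|_F^2\ge n\|\Xi\|_\mu^2/2 .
$$

The standardized statistic is then conditionally normal, with unit variance and mean at least $c\sqrt n\,\|\Xi\|_\mu/\varsigma=c\|\Theta\|_F/2$. This mean grows as a power of $\ell$.

Both errors therefore tend to zero, and the test runs in time polynomial in $\nu$. This contradicts the conjecture. ∎
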